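# Distributed Hypothesis Testing with Variable-Length Coding and Stop Feedback: The Exact Second-Order Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor describes $n$ observations over a noiseless link to a detector, which tests against independence with type-I error probability at most $\epsilon$. Salehkalaibar and Wigger found the optimal type-II error exponent $\theta$ when the expected message length is at most $nR$. This paper lets the detector choose the length, by one stop signal that may depend on its own observations, and determines how much is gained. For every finite memoryless source with strictly positive pmf, every $\epsilon\in(0,1)$, and every $R>0$ with $\theta<I(X;Y)$, the smallest type-II error probability satisfies
$$\log\frac1{\beta_n^*}=n\theta+\frac{\varphi(\Phi^{-1}(\epsilon))}{1-\epsilon}\sqrt{nV}+o(\sqrt n),$$
where $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function. The dispersion $V$ is not the variance of the tilted information density. Up to time sharing, it is the variance of the best approximation of that density by a function of $X$ plus a function of $Y$, maximized over the optimal test channels.

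## I. Introduction

A sensor observes $X^n$ and sends bits to a detector that observes $Y^n$. The two sequences are correlated under $H_0$ and independent under $H_1$. The detector may wrongly reject $H_0$ with probability at most $\epsilon$, and it seeks the smallest probability $\beta_n$ of wrongly accepting $H_0$.

Ahlswede and Csiszár [1] found the optimal exponent $\eta(R)$ of $\beta_n$ for messages of $nR$ bits. Salehkalaibar and Wigger [2] showed that it becomes $\theta=\eta(R/(1-\epsilon))$ when only the expected length is limited. Their sensor abandons a fraction $\epsilon$ of the source sequences and spends the saved bits on the others. Extensions to networks appear in [4]. The longer version [3] of [2] treats noisy channels with stop feedback, under the simplifying assumption that the stop signal does not depend on $Y^n$. We keep the noiseless link of [2] and allow that dependence.

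Less is known beyond the exponent. For fixed-length codes, reverse hypercontractivity gives a converse with remainder $O(\sqrt n)$ [5]. The dispersion bounds in [6], [7] for the closely related problem of source coding with a helper do not match in general. Zero-rate testing is treated in [8]. For variable-length oblivious relaying, which has the same single-letter optimization as our problem, [9] gives an achievability bound with a loss of order $\sqrt{n\log n}$. We know of no published exact second-order term for testing against independence under an active positive-rate constraint.

Stop feedback suggests the following strategy. The sensor refines its description in small steps, and the detector stops it once the likelihood ratio crosses a threshold, as in stop-feedback channel coding [10]. The number of bits needed then fluctuates on the scale $\sqrt n$, and the most expensive realizations should be the ones abandoned. In compression with errors, this choice gains a term proportional to $\varphi(\Phi^{-1}(\epsilon))\sqrt n$ [11]. Here, however, the cost depends on the source sequence, the codeword and $Y^n$ jointly, and abandoning helps only if it is done early. A short preamble lets the detector compute any sum $\sum_t(a(X_t)+b(Y_t))$, so our scheme predicts the cost by the best sum of this form.

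The main contribution is the converse, which shows that no code can predict better. It is similar in spirit to lower bounds for the gap-Hamming problem [12], but one of the vectors involved is a codeword that the encoder is free to design. The proof combines the convex-envelope method of [13], an information-spectrum bound in the style of [14], the random erasures used in area theorems [15], and a projection argument.

### A. Notation

Logarithms are to base 2, and $\imath(A;B)=\log\frac{P_{AB}(A,B)}{P_A(A)P_B(B)}$. We abbreviate $P=P_X$, $W=P_{Y|X}$ and $Q=P_Y$. For a pmf $\pi$ on $\mathcal X$, the output pmf is $\pi W$, the mean of a function $f$ is $\pi f$, and
$$\imath_\pi(y)\triangleq\log\frac{\pi W(y)}{Q(y)}.$$
For a function $h$ on $\mathcal Y$, put $Wh(x)=\sum_yW(y|x)h(y)$. Let $\psi(q)=\varphi(\Phi^{-1}(q))$, with $\psi(0)=\psi(1)=0$. This function is continuous, and $\psi(q)=\psi(1-q)$. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line.

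## II. System Model

The alphabets are finite, and
$$P_{XY}(x,y)>0\quad\text{for all }x,y.\tag{1}$$
In particular, $\imath_\pi$ is bounded and is a Lipschitz function of $\pi W$. The pairs $(X_t,Y_t)$, $t=1,\dots,n$, are i.i.d. $P_{XY}$ under $H_0$ and i.i.d. $P_XP_Y$ under $H_1$.

The terminals share a random seed $\Omega$ that is independent of the sources. The transmitter computes a stream of bits $B_1,B_2,\dots$ from $(X^n,\Omega)$. After reading $k$ bits, the receiver uses $(\Omega,Y^n,B^k)$ to decide whether to stop. When it stops, at time $\tau$, it guesses the hypothesis from $(\Omega,Y^n,B^\tau)$. There is no other feedback.

**Definition 1.** $\beta_n^*(\epsilon,R)$ is the infimum of the type-II error probability over all codes with type-I error probability at most $\epsilon$ and with $\mathbb E[\tau]\le nR$ under both hypotheses.

Our converse uses only the constraint under $H_0$, and only in the weaker form
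$$\mathbb E[\tau\mid H_0]\le nR+O(\log n).\tag{2}$$
It therefore covers the codes of [2], whose messages can be preceded by a self-delimiting description of their length.

The seed is only a convenience. By Carathéodory's theorem, a mixture of five seed values preserves both error probabilities and both expected lengths. A stochastic encoder can announce its choice among them with three bits.

## III. Optimal Second-Order Term

Let
$$\eta(s)\triangleq\max_{\substack{U\to X\to Y\\ I(U;X)\le s}}I(U;Y),\qquad r\triangleq\frac R{1-\epsilon},\qquad\theta\triangleq\eta(r).$$
We assume that
$$0<\epsilon<1,\qquad R>0,\qquad\theta<I(X;Y).\tag{3}$$
The last condition says that the rate constraint is active. Since $\eta$ is concave and reaches $I(X;Y)$, we have $\theta>0$, and $\eta$ has a supporting line at $r$ with slope $\lambda\in(0,\infty)$. Lemma 1 below shows that this slope is unique.

Call a pair $(J,U)$ of finite random variables *optimal* if:

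- $U\to X\to Y$, with $I(U;X)\le r$ and $I(U;Y)=\theta$;
- the time-sharing variable $J$ is a function of $U$ and is independent of $X$.

The tilted information density of such a pair is
$$\jmath\triangleq\imath(U;Y)-\lambda\,\imath(U;X).$$
Let $\jmath_\oplus$ be its orthogonal projection in $L^2$ onto the random variables of the form $a(J,X)+b(J,Y)$, and define
$$V\triangleq\sup_{(J,U)\text{ optimal}}\operatorname{Var}(\jmath_\oplus).$$

**Theorem 1.** Under (1) and (3),
$$\log\frac1{\beta_n^*(\epsilon,R)}=n\theta+\frac{\psi(\epsilon)}{1-\epsilon}\sqrt{nV}+o(\sqrt n).$$
This performance is attained by codes whose expected length under $H_1$ is $O(\log^2n)$.

The optimal test channel need not be unique. A by-product of the converse shows that the dependence of the stop signal on $Y^n$ cannot be dropped.

**Proposition 1.** Assume (1) and (3). For any sequence of codes with type-I error probability at most $\epsilon$ that satisfy (2), and in which $\tau$ is a function of $(X^n,\Omega)$, we have $(\log(1/\beta_n)-n\theta)/\sqrt n\to-\infty$.

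Both parts of the proof of Theorem 1 use the following form of the standard optimality conditions.

**Lemma 1.** There is a function $f$ on $\mathcal X$ with $Pf=\theta-\lambda r$ such that, for every pmf $\pi$,
$$\Delta(\pi)\triangleq\pi f+\lambda D(\pi\|P)-D(\pi W\|Q)\ge0,\tag{4}$$
$$\sum_xP(x)\,2^{(W\imath_\pi(x)-f(x))/\lambda}\le1.\tag{5}$$
If $\Delta(\pi)=0$, then $\pi$ has full support and
$$W\imath_\pi-f=\lambda\log(\pi/P).\tag{6}$$
Every posterior $\pi_u=P_{X|U=u}$ of an optimal pair satisfies $\Delta(\pi_u)=0$, and $I(U;X)=r$. Moreover, $\lambda$ is unique.

*Proof:* The concave envelope of $\pi\mapsto D(\pi W\|Q)-\lambda D(\pi\|P)$ takes at $P$ the value $\max_U[I(U;Y)-\lambda I(U;X)]=\theta-\lambda r$. A supporting hyperplane at the interior point $P$ gives $f$ and (4).

For every pmf $\rho$,
$$\rho(W\imath_\pi-f)-\lambda D(\rho\|P)=-\Delta(\rho)-D(\rho W\|\pi W)\le0.$$
By the Gibbs variational principle, the maximum over $\rho$ of the left side is $\lambda$ times the logarithm of the sum in (5). The unique maximizer is proportional to the terms of that sum. This proves (5). If $\Delta(\pi)=0$, then $\rho=\pi$ attains the value zero, which gives (6).

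For an optimal pair, $0\le\mathbb E\Delta(\pi_U)=\lambda(I(U;X)-r)\le0$. Finally, $\theta>0$ implies that two of its posteriors differ, and subtracting their equations (6) determines $\lambda$. ∎

We next put $V$ in a form suited to the converse. Fix $y_0\in\mathcal Y$ and let $p_0=\frac12\min_{x,y}W(y|x)$. Let $\nu$ be a probability measure on the pmfs on $\mathcal X$, and let $W'$ be a channel with entries at least $p_0$. Draw $(\pi,X,Y)$ from $\nu(d\pi)\pi(x)W'(y|x)$. Let $b=b_{\nu,W'}$ minimize
$$\mathbb E\operatorname{Var}\big(\imath_\pi(Y)-b(Y)\mid\pi,X\big)$$
subject to $b(y_0)=0$, and put $\mathsf v(\nu,W')\triangleq\mathbb E\operatorname{Var}(b(Y)\mid X)$. The normal equations state that, for every function $h$,
$$\mathbb E\big[h(Y)(\imath_\pi(Y)-W'\imath_\pi(X))\big]=\mathbb E\big[h(Y)(b(Y)-W'b(X))\big].\tag{7}$$
The quadratic form in $b$ is uniformly positive definite. Hence $b$ and $\mathsf v$ are bounded and continuous in $(\nu,W')$, with the weak topology on $\nu$. They depend on $\nu$ only through the integrals of $\pi(x)$ and $\pi(x)\imath_\pi(y)$.

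By (6), an optimal pair has $\jmath=f(X)+\imath_{\pi_U}(Y)-W\imath_{\pi_U}(X)$. The space onto which we project is the orthogonal sum of the variables $a(J,X)$ and the variables $b(J,Y)-\mathbb E[b(J,Y)|J,X]$. Therefore
$$\operatorname{Var}(\jmath_\oplus)=\operatorname{Var}f(X)+\mathbb E\,\mathsf v(\nu_J,W),\tag{8}$$
where $\nu_J$ is the law of $\pi_U$ given $J$.

For every optimal pair, $\operatorname{Var}(\jmath_\oplus)<\operatorname{Var}(\jmath)$. Indeed, equality would make $\imath_{\pi_U}(y)-b(J,y)$ constant in $y$. Then $\pi_UW$ would be a function of $J$, which forces $\theta=0$.

**Example.** Let $X$ be Bernoulli with parameter $\mu\le1/2$, and let $W$ be binary symmetric with crossover probability $\sigma\in(0,1/2)$. Write $r=h_{\rm b}(\mu)-h_{\rm b}(d)$ with $0<d<\mu$. Put $\ell(t)=\log\frac{1-t}t$ and $s\star t=s(1-t)+t(1-s)$. By the strict convexity in Mrs. Gerber's lemma [16], the optimal posteriors are Bernoulli with parameters $d$ and $1-d$. Thus $\lambda=(1-2\sigma)\ell(d\star\sigma)/\ell(d)$, and (8) gives
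$$V=\mu(1-\mu)\big[(1-2\sigma)\ell(\mu\star\sigma)-\lambda\ell(\mu)\big]^2+\sigma(1-\sigma)\Big[\ell(\mu\star\sigma)-\frac{1-2\mu}{1-2d}\,\ell(d\star\sigma)\Big]^2.$$
For $\mu<1/2$ the second term is positive, because $\ell(t)/(1-2t)$ is strictly decreasing on $(0,1/2)$. For $\mu=1/2$ we get $V=0$, although $\operatorname{Var}(\jmath)>0$.

*Proof of Theorem 1:* The converse is in Section IV.

**Achievability:** Fix an optimal pair, let $V'=\operatorname{Var}(\jmath_\oplus)$, and fix a real number $c<\psi(\epsilon)\sqrt{V'}/(1-\epsilon)$. Put
$$\gamma=n\theta+c\sqrt n,\qquad\delta=n^{-1/3}.$$

We use a slightly finer and a slightly coarser version of $U$. Let $U^+$ have the marginal law of $U$ and the posteriors $\pi_u+\delta(\pi_u-P)$. These have full support for large $n$. The variable $J$, now regarded as a function of $U^+$, remains independent of $X$. Obtain $U^-$ from $U^+$ by redrawing it from $P_{U|J}$ with probability $2\delta/(1+\delta)$. Then $U^-\to U^+\to X\to Y$, and $U^-$ has the posteriors $\pi_u-\delta(\pi_u-P)$.

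Write $\jmath^\pm=\imath(U^\pm;Y)-\lambda\imath(U^\pm;X)$. The following facts hold.

- By convexity of divergence, $I(U^-;Y)\le(1-\delta)\theta$ and $I(U^+;Y)\ge(1+\delta)\theta$. The same inequalities hold with $(X,r)$ in place of $(Y,\theta)$.
- We have $\mathbb E\jmath^\pm=Pf-O(\delta^2)$, because $\Delta$ is smooth near its interior minimizers $\pi_u$.
- The differences $\imath(U^+;X)-\imath(U^-;X)$ and $\imath(U^+;Y)-\imath(U^-;Y)$ are bounded, and their means and second moments are $O(\delta)$.

Descriptions are conveyed by the Poisson functional representation [17], [18]. If the seed contains i.i.d. samples $\bar Z_1,\bar Z_2,\dots$ from a pmf $P_0$, a transmitter that knows $P_1\ll P_0$ can select an index $K$ such that
$$\bar Z_K\sim P_1,\qquad\mathbb E[K\mid\bar Z_K=z]\le1+P_1(z)/P_0(z).$$
Our log-ratios are $O(n)$. By Markov's inequality, with probability at least $1-n^{-2}$ a self-delimiting code for $K$ uses at most
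$$\Big(\log\frac{P_1(\bar Z_K)}{P_0(\bar Z_K)}\Big)^++C\log n\quad\text{bits}.\tag{9}$$

Split $\{1,\dots,n\}$ into $m=\lceil n^{1/3}\rceil$ blocks of nearly equal size. Let the seed also contain an i.i.d. sequence $J^n$.

*Transmitter:* It sends a preamble of $O(\log^2n)$ bits. This contains the first $n_0=\lceil\log^2n\rceil$ source symbols and the joint type of $(J^n,X^n)$.

In stage $0$ it conveys $U_1^-,\dots,U_n^-$, with target $P_{U^-|XJ}$ and reference $P_{U|J}$ in each coordinate. In stage $s=1,\dots,m$ it conveys $U_t^+$ on block $s$, with target $P_{U^+|U^-X}$ and reference $P_{U^+|U^-}$.

Let $I_s^X$ be the sum of $\imath(U_t^+;X_t)$ over the first $s$ blocks and of $\imath(U_t^-;X_t)$ over the remaining blocks. Define $I_s^Y$ in the same way. The log-ratio in (9) is $I_0^X$ in stage $0$ and $I_s^X-I_{s-1}^X$ in stage $s$.

*Receiver:* From the preamble, $J^n$ and $Y^n$ it computes $\sum_t\jmath_\oplus(J_t,X_t,Y_t)$. Let $\mathcal C$ be the event that this sum exceeds a threshold. The threshold and a randomized tie-breaking rule are chosen so that $\Pr[\mathcal C|H_0]=1-\epsilon+1/n$. The receiver stops and declares $H_1$ unless $\mathcal C$ occurs and
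$$\sum_{t\le n_0}\imath(X_t;Y_t)\ge n_0I(X;Y)/2.\tag{10}$$
If it continues, it stops and declares $H_0$ at the first stage with $I_s^Y\ge\gamma$. It declares $H_1$ if the stages run out, or if it has read $\lceil2nr\rceil$ bits without accepting.

*Analysis:* Under $H_1$ we have $\mathbb E\,2^{I_s^Y}=1$ for every $s$, so
$$\beta_n\le(m+1)2^{-\gamma}.\tag{11}$$
Also, (10) has probability at most $2^{-n_0I(X;Y)/2}$ under $H_1$. The expected length under $H_1$ is thus $O(\log^2n)$.

Under $H_0$, the tuples $(U_t^-,U_t^+,X_t,Y_t)$ are i.i.d. Bernstein's inequality, the three facts above and a union bound show that, for large $n$, all of the following hold with probability at least $1-1/n$:

- condition (10), and the bound (9) in every stage;
- $0\le I_0^X\le I_1^X\le\dots\le I_m^X\le3nr/2$;
- $I_0^Y<\gamma\le I_m^Y$, and $I_s^Y-I_{s-1}^Y\le Cn^{1/3}$ for every $s\ge1$;
- $|I_s^Y-\lambda I_s^X-\sum_t\jmath_t^-|\le Cn^{1/3}\log n$ for every $s$.

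When these hold and $\mathcal C$ occurs, the receiver accepts at some stage $s\ge1$. The type-I error probability is therefore at most $\epsilon$. At that stage,
$$\lambda\tau\le\lambda I_s^X+Cn^{1/3}\log n\le\gamma-\sum_t\jmath_t^-+Cn^{1/3}\log n.$$
All these quantities are always $O(n)$, and $\tau=O(\log^2n)$ outside $\mathcal C$. Since $\gamma=nPf+\lambda nr+c\sqrt n$, it follows that
$$\lambda\mathbb E\tau\le\lambda nR+(1-\epsilon)c\sqrt n-\mathbb E\Big[\mathbb 1_{\mathcal C}\sum_t(\jmath_t^--Pf)\Big]+o(\sqrt n).\tag{12}$$

In the last expectation we may replace $\jmath^-$ by $\mathbb E[\jmath^-|J,X,Y]$. This function differs from $\mathbb E[\jmath|J,X,Y]$ by a function of size $O(\delta)$ and mean $O(\delta^2)$, whose sum contributes $O(n^{1/3})$. Moreover, $\mathbb E[\jmath|J,X,Y]-\jmath_\oplus$ is centered and uncorrelated with $\jmath_\oplus$.

If $V'>0$, the bivariate central limit theorem and uniform integrability show that the last expectation in (12) is $\psi(\epsilon)\sqrt{nV'}+o(\sqrt n)$. If $V'=0$, the same holds because $\mathcal C$ is an independent coin toss. By the choice of $c$, we get $\mathbb E\tau\le nR$ for large $n$. In view of (11), taking the supremum over $c$ and over optimal pairs proves achievability. ∎

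## IV. Proof of Converse to Theorem 1

Fix a real number $c$. Suppose that for infinitely many $n$ there are codes satisfying (2), with type-I error probability at most $\epsilon$ and with
$$\beta_n\le2^{-\gamma},\qquad\gamma=n\theta+c\sqrt n.$$
We must show that $(1-\epsilon)c\le\psi(\epsilon)\sqrt V$. Limits are taken along these $n$, and probabilities refer to $H_0$.

Put $k_1=\lceil n^{2/3}\rceil$ and define
$$\mathcal C\triangleq\{\tau>k_1\},\qquad\chi\triangleq\mathbb 1\big\{\Pr[\mathcal C\mid X^n,\Omega]\ge n^{-1/12}\big\},\qquad M_k\triangleq(\Omega,\chi,B^k).$$
Thus $M_k$ is a function of $(X^n,\Omega)$, and it takes at most $2^{k+1}$ values for each seed. Let $\pi_{k,t}$ be the conditional pmf of $X_t$ given $(M_k,X^{t-1})$, and set
$$L_k\triangleq\log\frac{P_{Y^n|M_k}(Y^n|M_k)}{Q^n(Y^n)},\qquad F\triangleq\sum_t(f(X_t)-Pf),$$
$$Z_k\triangleq\sum_t\big(\imath_{\pi_{k,t}}(Y_t)-W\imath_{\pi_{k,t}}(X_t)\big).$$
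Given $(X^n,\Omega)$, the terms of $Z_k$ are independent, centered and bounded.

***A pathwise bound on the likelihood ratio:***

**Lemma 2.** With probability at least $1-C/n$, all of the following hold for all $k\le k'\le n^2$:

- (a) $L_k\le\lambda k+nPf+F+Z_k+C\log n$;
- (b) each of $|F|$, $|Z_k|$ and $|L_k-\mathbb E[L_k|X^n,\Omega]|$ is at most $C\sqrt{n\log n}$;
- (c) $L_k\le L_{k'}+C\log n$;
- (d) $\tau\le n^2$, and $L_\tau\ge\gamma-\log n$ if the receiver declares $H_0$.

*Proof:* Given $(M_k,X^{t-1},Y^{t-1})$, the symbol $Y_t$ has pmf $\pi_{k,t}W$. Hence
$$\mathbb E\prod_t\frac{P_{Y_t|M_kY^{t-1}}(Y_t|M_k,Y^{t-1})}{\pi_{k,t}W(Y_t)}=1.$$
For each fixed value of $M_k$, the pmf $\pi_{k,t}$ is a function of $x^{t-1}$; define it arbitrarily on null events. Summing successively over $x_n,\dots,x_1$ with (5), and then over the values of $M_k$ for the given seed, yields
$$\mathbb E\prod_t2^{(W\imath_{\pi_{k,t}}(X_t)-f(X_t))/\lambda}\le2^{k+1}.$$
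Markov's inequality for these two products, with a union bound over $k$, gives (a).

By (1), changing one symbol of $Y^n$ changes $L_k$ by at most a constant. So (b) follows from the bounded-differences inequality. Part (c) follows from $\mathbb E\,2^{L_k-L_{k'}}=1$.

For (d), Markov's inequality bounds $\Pr[\tau>n^2]$. Since $2^{L_k}$ is the likelihood ratio of $(M_k,Y^n)$, a change of measure on each event $\{\tau=k\}$ gives
$$\Pr[\text{declare }H_0,\ L_\tau<\gamma-\log n]\le2^\gamma\beta_n/n\le1/n.\qquad∎$$

***The decision is taken early:*** Let $\mathcal A$ be the event that the receiver declares $H_0$ and the conclusions of Lemma 2 hold. Then $\Pr[\mathcal A]\ge1-\epsilon-C/n$, and on $\mathcal A$,
$$\lambda(\tau-nr)+F+Z_\tau\ge c\sqrt n-C\log n.\tag{13}$$
By Lemma 2(b), we have $\tau\ge k_0\triangleq\lfloor nr-C\sqrt{n\log n}\rfloor$ on $\mathcal A$. So $\tau-k_0\mathbb 1_{\mathcal A}$ is nonnegative, and by (2) its mean is at most $C\sqrt{n\log n}$.

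Put $k_2=k_0+k_1$ and $\mathcal A^*=\mathcal A\cap\{\tau\le k_2\}$. For large $n$ we have $\mathcal A^*\subseteq\mathcal A\subseteq\mathcal C$, and $\tau-k_0\mathbb 1_{\mathcal A}>k_1$ on $\mathcal C\setminus\mathcal A^*$. Therefore
$$\Pr[\mathcal A]\to1-\epsilon,\qquad\Pr[\mathcal C\setminus\mathcal A^*]\le Cn^{-1/6}\sqrt{\log n}.\tag{14}$$

Write $M,\pi_t,L,Z$ for $M_{k_2},\pi_{k_2,t},L_{k_2},Z_{k_2}$. For each $t$, the sequence $\pi_{k,t}$ is a martingale in $k$. The inequalities of Doob and Pinsker give
$$\sum_t\mathbb E\max_{k_0\le k\le k_2}\|\pi_{k,t}-\pi_t\|^2\le C\sum_tI(X_t;M\mid M_{k_0},X^{t-1})\le Ck_1.$$
Given $(X^n,\Omega)$, the difference $Z_k-Z$ is sub-Gaussian with variance proxy $C\sum_t\|\pi_{k,t}-\pi_t\|^2$. The maximal inequality for sub-Gaussian variables and Jensen's inequality yield
$$\mathbb E\max_{k_0\le k\le k_2}|Z_k-Z|\le C\sqrt{k_1\log n}=o(\sqrt n).\tag{15}$$

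Let $T\triangleq M_{k_1}$ and $g\triangleq\chi\mathbb 1_{\mathcal C}$. Then $g$ is a function of $(T,Y^n)$. Since $\Pr[\mathcal C,\chi=0]\le n^{-1/12}$, it differs from $\mathbb 1_{\mathcal A^*}$ with vanishing probability. We obtain
$$(1-\epsilon)c\sqrt n\le\mathbb E[\mathbb 1_{\mathcal A}(F+Z_\tau)]+o(\sqrt n)\tag{16}$$
$$=\mathbb E[\mathbb 1_{\mathcal A^*}(F+Z)]+o(\sqrt n)\tag{17}$$
$$=\mathbb E[g(F+Z)]+o(\sqrt n),\tag{18}$$
where

- (16) follows by integrating (13) over $\mathcal A$, since $\mathbb E[\mathbb 1_{\mathcal A}(\tau-nr)]\le C\log n$;
- (17) follows from Lemma 2(b), (14) and (15);
- (18) follows from the Cauchy–Schwarz inequality, since $\mathbb E(F+Z)^2\le Cn$.

It remains to bound the correlation of $F+Z$ with a decision based on $Y^n$ and the short message $T$.

***The long message is nearly optimal:*** Let $\Pr'$ and $\mathbb E'$ denote conditioning on $\chi=1$. This event has probability at least $(1-\epsilon)/2$ for large $n$. The conditioning changes neither the channel from $X^n$ to $Y^n$ nor any posterior given $M$ or $T$.

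By Lemma 2(b)–(d), on $\mathcal A^*$ we have $\mathbb E[L|X^n,\Omega]\ge n\theta-C\sqrt{n\log n}$. The event $\mathcal B$ that this inequality fails is determined by $(X^n,\Omega)$, so
$$n^{-1/12}\Pr[\mathcal B,\chi=1]\le\Pr[\mathcal B\cap\mathcal C]\le\Pr[\mathcal C\setminus\mathcal A^*].$$
Thus $\Pr'[\mathcal B]\to0$ by (14). Together with Lemma 2(b) and $|L|\le Cn$, this gives
$$\mathbb E'(\theta-L/n)^+\to0.\tag{19}$$

Since $M$ is a function of $(X^n,\Omega)$, Jensen's inequality gives
$$\mathbb E'D(P_{X^n|M}\|P^n)=\mathbb E'\log\frac1{P_{M|\Omega}(M|\Omega)}\le k_2+C.\tag{20}$$
The same bound holds with $(T,k_1)$ in place of $(M,k_2)$. By (4) and the chain rule,
$$\sum_t\mathbb E'\big[D(\pi_tW\|Q)+\Delta(\pi_t)\big]=nPf+\mathbb E'F+\lambda\mathbb E'D(P_{X^n|M}\|P^n)\le n\theta+o(n).\tag{21}$$
This calculation applies to every ordering of the coordinates.

Let $\kappa_t$ be the conditional pmf of $Y_t$ given $(M,Y^{t-1})$. By convexity,
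$$\mathbb E'L=\sum_t\mathbb E'D(\kappa_t\|Q)\le\sum_t\mathbb E'D(\pi_tW\|Q).$$
Hence (19) and (21) imply
$$\mathbb E'|L/n-\theta|\to0.\tag{22}$$

The decision $g$ also depends on coordinates later than $t$, so we need posteriors that condition on almost all coordinates. A random set $S$ of *density* $s$ contains each index independently with probability $s$, independently of $(X^n,\Omega)$. The notation $X_{S\setminus t}$ includes the index set $S\setminus\{t\}$.

**Lemma 3.** There is a sequence $p=p_n\to0$ with the following property. Let $S$ have density $1-p$. Let $\tilde\pi_t$ and $\rho_t$ be the conditional pmfs of $X_t$ given $(M,X_{S\setminus t})$ and given $(T,X_{S\setminus t})$, respectively. Then
$$\sum_t\mathbb E'\big[\Delta(\tilde\pi_t)+D(\rho_t\|P)\big]=o(n),\tag{23}$$
$$\sum_t\mathbb E'\|\tilde\pi_tW-\pi_tW\|^2=o(n),\tag{24}$$
$$\mathbb E'\Big|\frac1n\sum_tD(\tilde\pi_tW\|Q)-\theta\Big|\to0.\tag{25}$$

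*Proof:* For a set of density $s$, let $e_n(s)$, $d_n(s)$ and $h_n(s)$ be the averages over $t$ of $\mathbb E'D(\tilde\pi_tW\|Q)$, $\mathbb E'\Delta(\tilde\pi_t)$ and $\mathbb E'D(\rho_t\|P)$. The functions $e_n$ are uniformly bounded, and they are nondecreasing by convexity.

Order the coordinates by independent uniform arrival times in $[0,1]$. If $t$ arrives at time $s$, its predecessors form a set of density $s$ among the other indices. Averaging (21), and the chain-rule expansion of (20) for $T$, over this ordering gives
$$\int_0^1(e_n+d_n)\le\theta+o(1),\qquad\int_0^1h_n\to0.\tag{26}$$

For $p\le p_0$ we can write
$$W=(1-p)W_p+pQ,\tag{27}$$
where $W_p$ is a channel with entries at least $p_0$. So each $Y_i$ can be generated from a copy of $X_i$ that is erased with probability $p_0$. Expanding $\mathbb E'L$ in the random order and using convexity, we get
$$\theta-o(1)\le\frac1n\mathbb E'L\le\int_0^1e_n((1-p_0)s)\,ds\le\int_0^1e_n(s)\,ds.\tag{28}$$

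By Helly's theorem, every subsequence of $(e_n)$ has a further subsequence that converges pointwise to a nondecreasing function $e$. By (26) and (28), $\int e=\theta$ and $e(s)=e((1-p_0)s)$ almost everywhere. Monotonicity then forces $e=\theta$ on $(0,1)$. Consequently
$$\int_0^1\big(|e_n-\theta|+d_n+h_n\big)\to0.$$
We can therefore choose $p_n\to0$ such that the integrand tends to zero at $s=1-p_n$. This proves (23).

From now on, realize $Y^n$ according to (27). Given $\mathcal G\triangleq(X^n,\Omega,S)$, its symbols are independent, with pmf $W_p(\cdot|X_t)$ for $t\in S$ and pmf $Q$ for $t\notin S$. The law of $(X^n,\Omega,Y^n)$ is unchanged.

The conditional pmf of $Y_t$ given $(M,X_{S\setminus t},Y^{t-1})$ is now $\tilde\pi_tW$. Thus
$$\sum_t\mathbb E'D(\tilde\pi_tW\|\kappa_t)=ne_n(1-p)-\mathbb E'L=o(n).$$
Likewise, (21) and (22) give $\sum_t\mathbb E'D(\pi_tW\|\kappa_t)=o(n)$. Pinsker's inequality yields (24).

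Finally, $L-\sum_tD(\kappa_t\|Q)$ is a sum of bounded martingale differences. So (22) gives (25) with $\kappa_t$ in place of $\tilde\pi_tW$. The last display and Pinsker's inequality allow us to exchange the two. ∎

***Projection onto the receiver's observation:*** Define
$$Z'\triangleq\sum_{t\in S}\big(\imath_{\tilde\pi_t}(Y_t)-W_p\imath_{\tilde\pi_t}(X_t)\big).$$
We have
$$\mathbb E[Z|\mathcal G]=\sum_t(\mathbb 1\{t\notin S\}-p)\big(Q\imath_{\pi_t}-W_p\imath_{\pi_t}(X_t)\big),$$
whose second moment given $(X^n,\Omega)$ is at most $Cpn$. Given $\mathcal G$, the variable $Z-\mathbb E[Z|\mathcal G]-Z'$ is a sum of independent centered terms. The $t$-th term has variance at most $C(\mathbb 1\{t\notin S\}+\|\tilde\pi_tW-\pi_tW\|^2)$. By (24), $\mathbb E'(Z-Z')^2=o(n)$. Since $g$ vanishes when $\chi=0$,
$$\mathbb E[gZ]=\mathbb E[gZ']+o(\sqrt n).\tag{29}$$

Put $G_t=(T,X_{S\setminus t})$, and let $\nu_t$ be the conditional law of $\tilde\pi_t$ given $G_t$. Its barycenter is $\rho_t$. We use two exact facts.

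- Given $G_t$ and $t\in S$, the triple $(\tilde\pi_t,X_t,Y_t)$ has law $\nu_t(d\pi)\pi(x)W_p(y|x)$. This holds because $(G_t,\tilde\pi_t)$ is a function of $(M,X_{S\setminus t})$.
- We have $\mathbb E[g\mid\mathcal G,Y_t]=g_t(Y_t)$ for a function $g_t$ determined by $G_t$. This holds because $g$ is a function of $(T,Y^n)$, and the conditional law of the other outputs depends only on $X_{S\setminus t}$.

Let $b_t=b_{\nu_t,W_p}$. Apply (7) conditionally on $G_t$ and $t\in S$, with $h=g_t$, and sum over $t$. This gives
$$\mathbb E[gZ']=\mathbb E[gZ''],\qquad Z''\triangleq\sum_{t\in S}\big(b_t(Y_t)-W_pb_t(X_t)\big).\tag{30}$$

We now use the mean central limit theorem [19]. A sum $A$ of independent centered variables, each at most $C$ in absolute value, can be coupled to a centered Gaussian $A^*$ of the same variance so that $\mathbb E|A-A^*|\le C$. Among all variables $g'\in[0,1]$ with a given mean, $\mathbb E[g'A^*]$ is maximized by the indicator of an upper tail of $A^*$. Hence
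$$\mathbb E[g'A]\le\psi(\mathbb Eg')\sqrt{\operatorname{Var}A}+C.\tag{31}$$
This bound remains true if an independent centered Gaussian is added to $A$.

Let $q=\mathbb E[g|\mathcal G]$ and $v=\frac1n\operatorname{Var}(Z''|\mathcal G)$. Applying (31) conditionally on $\mathcal G$, and using (29) and (30), gives
$$\mathbb E[g(F+Z)]\le\mathbb E[qF]+\sqrt n\,\mathbb E[\psi(q)\sqrt v]+o(\sqrt n).\tag{32}$$

***Single-letter bound on the variance:*** Put $V_2=V-\operatorname{Var}f(X)$, which is nonnegative by (8). We claim that
$$\limsup_n\mathbb E[\psi(q)(v-V_2)]\le0.\tag{33}$$

Given $\mathcal G$, the variables $g_t(Y_t)-q$ are the projections of $g$ onto mutually orthogonal spaces. Every output probability is at least $p_0$, so Bessel's inequality gives $\sum_t(g_t(y_0)-q)^2\le C$. Define $w_t=\psi(g_t(y_0))$. This weight is determined by $G_t$ and vanishes when $\chi=0$. By uniform continuity of $\psi$,
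$$\frac1n\sum_t|w_t-\psi(q)|\to0\quad\text{uniformly}.\tag{34}$$

Define a finite measure on the compact space of measures $\nu$ by
$$\Lambda_n(\cdot)=\frac1n\sum_t\mathbb E\big[w_t\mathbb 1\{\nu_t\in\cdot\}\big].$$
Use (34), condition the $t$-th term of $v$ on $G_t$, and recall that $W_p\to W$. We obtain
$$\mathbb E[\psi(q)(v-V_2)]\le\int(\mathsf v(\nu,W)-V_2)\,d\Lambda_n(\nu)+o(1).\tag{35}$$

Let $\Lambda$ be any subsequential weak limit of $\Lambda_n$. By (23), $\Lambda$-almost every $\nu$ is supported on $\{\Delta=0\}$ and has barycenter $P$. Write $i(\nu)=\int D(\pi W\|Q)\,d\nu(\pi)$. By (34) and (25),
$$\int(i(\nu)-\theta)\,d\Lambda_n=\mathbb E\Big[\psi(q)\Big(\frac1n\sum_tD(\tilde\pi_tW\|Q)-\theta\Big)\Big]+o(1)\to0.$$

If $\Lambda=0$, the right side of (35) tends to zero along the subsequence. Otherwise, normalize $\Lambda$ and apply Carathéodory's theorem twice. First, replace $\Lambda$ by a mixture of three such measures $\nu$, preserving the averages of $i(\nu)$ and $\mathsf v(\nu,W)$. Second, replace each of the three by a finitely supported measure on $\{\Delta=0\}$, preserving the integrals of $\pi(x)$ and $\pi(x)\imath_\pi(y)$. The second step preserves the barycenter, $i(\nu)$ and $\mathsf v(\nu,W)$.

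Let $J$ be the index of the mixture. Draw $\pi$ from the corresponding measure, draw $X$ from $\pi$, and put $U=(J,\pi)$. Then $J$ is independent of $X\sim P$, and $I(U;Y)=\theta$. Since $\Delta(\pi)=0$, we also have $I(U;X)=r$. So $(J,U)$ is an optimal pair, and (8) shows that the average of $\mathsf v(\nu,W)$ is at most $V_2$. With (35), this proves (33).

By (33) and the Cauchy–Schwarz inequality,
$$\mathbb E[\psi(q)\sqrt v]\le\sqrt{V_2}\,\mathbb E\psi(q)+o(1).$$
Let $N$ be an independent standard Gaussian, and let $g'=\mathbb 1\{N>\Phi^{-1}(1-q)\}$. Then $\mathbb E[g'|\mathcal G]=q$ and $\mathbb E[g'N|\mathcal G]=\psi(q)$. Moreover, $\mathbb Eg'=\mathbb Eg\to1-\epsilon$. Combining (18) and (32), and applying (31) once more, we conclude that
$$(1-\epsilon)c\sqrt n\le\mathbb E\big[g'(F+\sqrt{nV_2}\,N)\big]+o(\sqrt n)\le\psi(\epsilon)\sqrt{nV}+o(\sqrt n).$$
This proves the converse. ∎

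***Proof of Proposition 1:*** If the proposition fails, the assumptions of this section hold for some real $c$. Now both $g$ and $\Gamma\triangleq\lambda(\tau-nr)+F$ are functions of $(X^n,\Omega)$. By (13)–(15),
$$\Pr[g=1,\ \Gamma+Z<(c-1)\sqrt n]\to0.\tag{36}$$

Since $\min_y\imath_\pi(y)\le0$ and $\max_y\imath_\pi(y)\ge D(\pi W\|Q)$, the variance of $\imath_\pi$ under any row of $W$ is at least $D(\pi W\|Q)^2/C$. By (24), (25) and $\theta>0$, the variance of $Z$ given $(X^n,\Omega)$ is therefore at least $n/C$ with $\Pr'$-probability tending to one. The conditional central limit theorem and (36) then force $\Gamma/\sqrt n\to+\infty$ in probability on $\{g=1\}$.

By (14), (15) and $\mathbb EZ^2\le Cn$, it follows that $(\Gamma+Z_\tau)/\sqrt n\to+\infty$ in probability on $\mathcal A$. By (13), this ratio is bounded below on $\mathcal A$. Hence $\mathbb E[\mathbb 1_{\mathcal A}(\Gamma+Z_\tau)]/\sqrt n\to\infty$. However, the estimates used in (16)–(18) show that this expectation is at most $C\sqrt n$, a contradiction. ∎

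## V. Conclusion

For strictly positive finite sources and an active rate constraint, letting the detector stop the transmission leaves the exponent of [2] unchanged. The best achievable $\log(1/\beta_n)$ exceeds $n\theta$ by $\psi(\epsilon)\sqrt{nV}/(1-\epsilon)+o(\sqrt n)$. Only the additive part of the tilted information density enters $V$, because the choice of which realizations to abandon must be made after $o(n)$ bits. Sources with zero probabilities, noisy links and richer feedback are not covered here.
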